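# On Matrices with Few Disjoint Odd Cycles

Claude

*Autonomous unpublished manuscript*

A $[-1,0,1]$ matrix whose graph has no odd cycle, in the sense of Commoner, is restricted totally unimodular (RTUM). We determine how large the subdeterminants can be when the graph has at most $k$ node-disjoint and at most $\nu$ edge-disjoint odd cycles. They are at most $(\nu+1)^{O(k)}$, which is optimal up to the constant in the exponent. For fixed $k$, the largest determinant of order $n$ is $\Theta(n^k)$. Deleting $O(k\log (k+1))$ rows and columns, or $O(\nu\log(\nu+1))$ entries, leaves a matrix that is RTUM up to the signs of its entries. The 0, 1 Integer Programming Problem with a $[-1,0,1]$ matrix is solvable in polynomial time for fixed $\nu$, and is NP-hard for $k=1$.

**1. Introduction.** The graph of a $[-1,0,1]$ matrix $A$ has a node for each row and each column, and an edge for each nonzero entry. A cycle of this graph is *odd* if its entries add up to 2 modulo 4. Commoner [C] proved that a matrix without odd cycles is totally unimodular. Yannakakis [Y] named these matrices *restricted totally unimodular* (RTUM). He decomposed them along pairs of edges into matrices with two nonzero entries per row or per column, and used the decomposition to solve their 0, 1 programs.

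We ask what remains of these results when there are odd cycles, but only few disjoint ones. Let $k$ and $\nu$ be the largest numbers of node-disjoint and of edge-disjoint odd cycles, and let $\Delta(A)$ be the largest absolute value of a subdeterminant. One cannot simply delete the odd cycles. The incidence matrices of Escher walls (see [R]) have $k=\nu=1$, and yet arbitrarily many lines (rows or columns) must be deleted to make them RTUM.

For the incidence matrix of a graph, Grossman, Kulkarni and Schochetman [GKS] showed that $\Delta=2^k$. This is the starting point of the algorithm of Fiorini, Joret, Weltge and Yuditsky [FJWY] for integer programs with bounded subdeterminants and two nonzero entries per row or per column. Later work treats bounded subdeterminants with a few additional lines [A], [K], or for particular combinatorial problems [F]. Shi [Sh] packs imbalanced circuits of the kernel, which is a different parameter, and solves the programs whose matroid is graphic. For general sparse matrices there are determinant bounds of Hadamard's type, which are exponential in the order (see [Sc]). We know of no earlier bound in terms of disjoint odd cycles that applies to general matrices.

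Our main results are two such bounds:

$$\Delta(A)\le(\nu+1)^{O(k)},\qquad \Delta(A)\le 2^{(k+1)^{O(1)}}d^{\,k},$$

where $d\ge1$ bounds the sum of the absolute values in each line. Both hold for all integer matrices, an entry $a$ being counted as $|a|$ parallel edges. The first is optimal, up to the constant in the exponent, for every pair $1\le k\le\nu$. It shows that $\Delta=2^{O(\nu\log(\nu+1))}$, however large the matrix is. For $[-1,0,1]$ matrices of order $n$ it gives $n^{O(k)}$, which runs from Commoner's theorem at $k=0$ to the order of magnitude $n^{O(n)}$ of Hadamard's bound. The second has the exact exponent: for fixed $k$, the largest determinant of such a matrix is $\Theta(n^k)$.

The proofs start from Lemma 2 of [Y], which says that in an RTUM graph no row is joined to a column by three disjoint paths. We measure the failure of this property by the rank $\rho$ of a bilinear form on the cycle space. Unlike odd cycles, these triples of paths satisfy a theorem of the Erdős–Pósa type [EP], for nodes and for edges, with bounds of optimal order. (Without the condition on the ends of the paths, the node version is known; see [CHJR].) As an application, 0, 1 programs with a $[-1,0,1]$ matrix can be solved in polynomial time when $k$ and $\rho$ are fixed, and in particular when $\nu$ is fixed. The algorithm uses that of [FJWY] as a subroutine.

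In §2 we define $\rho$, and in §3 we prove its basic properties. §4 contains the deletion theorem, and §5 the bounds on subdeterminants together with matching examples. In §6 we treat 0, 1 programs, and §7 lists some open questions.

**2. Definitions and preliminaries.** A *signed graph* $G$ is a bipartite multigraph, with *r-nodes* on one side and *c-nodes* on the other, whose edges have signs $\pm1$. Its matrix $A(G)$ has in position $(u,v)$ the sum of the signs of the edges joining the r-node $u$ to the c-node $v$. The graph $G(A)$ of an integer matrix $A$ has $|a_{uv}|$ such edges, each with the sign of $a_{uv}$. Parameters of $A$ are those of $G(A)$.

Two parallel edges form a cycle, called a *digon*. We write $s(F)$ for the sum of the signs of a set $F$ of edges. A cycle $C$ is *odd* if $s(C)\equiv2 \pmod 4$, and *even* otherwise. For $[-1,0,1]$ matrices this agrees with [C], [Y]. The numbers $k(G)$ and $\nu(G)$ are defined as in §1. Logarithms are to base 2, and all implied constants are absolute unless stated otherwise.

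Let $\Delta^*(G)$ be the maximum of $|\det A(J)|$ over the subgraphs $J$ with equally many r- and c-nodes. The empty determinant is 1. Then $\Delta(A)\le\Delta^*(G(A))$, and expansion along the line of a node $v$ gives

$$\Delta^*(G)\le\max\{1,\deg v\}\,\Delta^*(G-v).\tag{1}$$

Let $Z(G)$ be the cycle space of $G$ over $GF(2)$, and let $\mu(G)$ be its dimension. For $C,C'\in Z(G)$ put

$$q(C)=s(C)/2 \bmod 2,\qquad \langle C,C'\rangle=|C\cap C'|\bmod 2 .$$

Since $s(C+C')=s(C)+s(C')-2s(C\cap C')$, we have

$$q(C+C')=q(C)+q(C')+\langle C,C'\rangle.\tag{2}$$

The form $\langle\,,\rangle$ is bilinear, and it is alternating because $G$ is bipartite. We call its rank the *theta rank* $\rho(G)$. It is even, does not depend on the signs, and can be computed by Gaussian elimination. The radical of the form is the bicycle space of Rosenstiehl and Read [RR].

We shall use the following facts.

(R1) On a subspace of $Z(G)$ of codimension $j$ the form has rank between $\rho(G)-2j$ and $\rho(G)$.

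(R2) $\rho(G)$ is at least the sum of the theta ranks of any edge-disjoint subgraphs. It equals the sum of the theta ranks of the blocks.

(R3) Suppose that the form has rank less than $\rho(G)$ on a subspace $L$. Then any spanning set of $Z(G)$ has two members whose addition to $L$ increases the rank. To see this, take a maximal nondegenerate subspace $N$ of $L$, write $Z(G)=N\oplus N^\perp$, and choose two members whose projections to $N^\perp$ are not orthogonal.

(R4) Let $v$ have degree 2 and two distinct neighbors. To *contract* at $v$ is to delete $v$ and identify its neighbors. This does not change $\rho$, since a member of $Z(G)$ contains both edges at $v$ or neither.

The following lemma is essentially known (see [Y], [CR]). Formula (2) gives a short proof.

LEMMA 1. *If $\rho(G)>0$, then $G$ has an odd cycle. Moreover, the following are equivalent:*

(a) $\rho(G)=0$;

(b) *no r-node is joined to a c-node by three edge-disjoint paths;*

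(c) *no r-node is joined to a c-node by three internally disjoint paths;*

(d) *the signs can be changed so that no cycle is odd.*

PROOF. If $\rho>0$, then by (2) some member of $Z(G)$ has $q=1$. It is an edge-disjoint union of cycles, and one of them is odd. This holds for every choice of signs, so (d) implies (a). If $\rho=0$, then $q$ is linear. Fix a spanning forest and reverse the sign of the nontree edge in each odd fundamental cycle. This proves (d).

Three edge-disjoint paths $P_1,P_2,P_3$ between nodes of opposite type have $\langle P_1+P_2,P_1+P_3\rangle=1$. So (a) implies (b), which implies (c). Finally, if $\rho>0$, then two fundamental cycles intersect in a path of odd length. Their union consists of three internally disjoint paths between the ends of this path. ∎

We call $G$ *signable* if it satisfies these conditions. Thus a $[-1,0,1]$ matrix is signable iff it is RTUM up to the signs of its entries. By (c), no cycle of a signable graph has a chord.

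**3. Properties of the theta rank.** We show first that $\rho$ is large in a simple graph with few nodes of small degree.

LEMMA 2. *Let $G$ be connected, with $m$ edges and with $t$ nodes of degree at most 2.*

(i) *Every degree is at most $2\rho+4t+4$.*

(ii) *If $G$ has no parallel edges, then $m=O(\rho+t+1)$.*

PROOF. Let $G$ have $n$ nodes, let $N$ be its node-edge incidence matrix over $GF(2)$, and let $L=NN^T$. The radical of the form is $\{N^Tx : Lx=0\}$, which has dimension $n-\operatorname{rank}L-1$. Hence

$$\rho=m-2n+2+\operatorname{rank}L .$$

Let $I$ and $I'$ be the sets of r-nodes and of c-nodes of degree 3. By symmetry assume $|I|\ge|I'|$. The principal submatrix of $L$ on $I$ is the identity. If $L'$ is its Schur complement, then $\operatorname{rank}L=|I|+\operatorname{rank}L'$. Since $m-2n=\sum_v(\deg v-4)/2$, we obtain

$$\sum_{\deg v\ge5}\frac{\deg v-4}{2}+\frac{|I|-|I'|}{2}+\operatorname{rank}L'\le\rho+2t.\tag{3}$$

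The three terms on the left are nonnegative, and (i) follows.

For (ii), put $\sigma=\rho+t+1$. By (3), only $O(\sigma)$ edges meet a node of degree at most 2 or at least 5. Let $L''$ be the principal submatrix of $L'$ on the nodes outside $I$ that have degree 3 or 4. For $x\ne y$, its $(x,y)$ entry is $L_{xy}$ plus the number of common neighbors of $x$ and $y$ in $I$, modulo 2. So each row of $L''$ has at most 9 nonzero entries. Every nonzero column meets the support of some row in a row basis. Therefore $L''$ has at most $9\operatorname{rank}L''=O(\sigma)$ nonzero columns.

An r-node of degree 4 with a neighbor of degree 3 or 4 has a nonzero column in $L''$. Thus all but $O(\sigma)$ edges meet $I$. By (3), all but $O(\sigma)$ edges meet $I'$ as well.

Mark every node whose degree is not 3, and every node with a nonzero column in $L''$. Marked nodes meet $O(\sigma)$ edges, and unmarked nodes have degree 3. So only $O(\sigma)$ edges meet nodes within distance 4 of a marked node. If these are all the edges, we are done.

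Otherwise some c-node $v$ has no marked node within distance 4. Then $v$, and each c-node at distance 2 from $v$, has an even number of common neighbors with every other c-node. Let $u_1,u_2,u_3$ be the neighbors of $v$. Their six remaining edges must go to three c-nodes, one adjacent to each pair of the $u_i$. Any two of these c-nodes share exactly one $u_i$, so they also share their third neighbor. Hence $G$ is the cube, and $m=12$. ∎

LEMMA 3. *Every signed graph can be made signable by deleting $O(\rho)$ edges.*

PROOF. We use induction on the size of $G$. By (R2) we may assume that $G$ is a block with $\rho>0$. If a contraction is possible, a set of edges that works for the contracted graph also works for $G$, by (R4). Single edges and digons are signable. So we may assume that all degrees are at least 3.

A set of $p$ parallel edges has theta rank at least $p-2$. By (R2), deleting at most $\rho$ edges makes all multiplicities at most 2. Let $H$ be the simple graph underlying $G$. Deleting at most $2\mu(H)$ further edges, those outside a spanning tree of $H$, leaves only edges and digons as blocks. It therefore suffices to prove that $\mu(H)=O(\rho)$. We may assume that $H$ is biconnected and has a cycle.

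Let $F$ be the set of edges of $H$ that are multiple in $G$. If $F$ is empty, Lemma 2 applies. Otherwise, for each component $Q$ of $H-F$, let $t_Q$ be the number of ends of edges of $F$ in $Q$. Then $t_Q\ge2$, and at most $t_Q$ nodes have degree at most 2 in $Q$.

Extend a spanning forest of $H-F$ to a spanning tree of $H$, and let $h$ edges of $F$ lie outside the tree. Then

$$\mu(H)=h+\sum_Q\mu(Q),\qquad \sum_Q(t_Q-2)=2h-2 .$$

Each of these $h$ edges has a digon and a fundamental cycle. The matrix of the form between the digons and the fundamental cycles is the identity, so $h\le\rho$. Also $\sum_Q\rho(Q)\le\rho$ by (R2). Lemma 2 gives $\mu(Q)=O(\rho(Q)+t_Q-2)$, unless $\rho(Q)=0$ and $t_Q=2$. It remains to show that $Q$ is a tree in this last case.

Suppose it is not. Delete leaves repeatedly to obtain $Q'$, and let $v_1\cdots v_l$ be a longest path of $Q'$. An end of a longest path has all its neighbors on the path. As there are no chords, it has degree 2 in $Q'$. If $v_j$ is the second neighbor of $v_1$, then $v_{j-1}\cdots v_1v_j\cdots v_l$ is also a longest path. So $v_1,v_{j-1},v_l$ are three distinct nodes of degree 2 in $Q'$. Each has degree 2 in $Q$ or carries a pendant tree with a leaf. This contradicts $t_Q=2$. ∎

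Next we look for odd cycles that are cheap to delete. Let $S$ be a signed graph of minimum degree at least 2. The *cost* of a cycle $C$ of $S$ is $\prod_{v\in C}(\deg_S v-1)$. The next proof uses the nonbacktracking walks of [AHL] and the greedy construction of [AD].

LEMMA 4. *Let $M\ge2\mu(S)>0$ and $0<\varepsilon\le1$, and let $G$ be a subgraph of $S$.*

(i) *If $\mu(G)\ge\varepsilon M$, then $G$ has a cycle of cost at most $(M+1)^{24/\varepsilon}$.*

(ii) *If $\rho(G)\ge\varepsilon M$, then $G$ has an odd cycle of cost at most $(M+1)^{96/\varepsilon}$.*

PROOF. (i) Give each node the weight $w(v)=\deg_Sv-2$. The total weight is at most $M$. Let $J$ be a minimal subgraph of $G$ with $\mu(J)\ge\max\{1,\varepsilon w(J)\}$. It is connected and has minimum degree at least 2.

If deleting a nonempty set $P$ of nodes lowers $\mu(J)$ by $j$, then $\varepsilon w(P)\le j$. Indeed, by minimality either $\mu(J-P)=0$ or $\mu(J-P)<\varepsilon w(J-P)$, and both imply the claim. In particular

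$$w(v)\le(\deg_Jv-1)/\varepsilon,\qquad w(P)\le1/\varepsilon\tag{4}$$

for every node $v$ of $J$ and every connected set $P$ of nodes of degree 2 in $J$. If $J$ is a cycle, its cost is at most $e^{1/\varepsilon}$, and we are done.

Otherwise suppress the nodes of degree 2 in $J$. We get a multigraph $J'$, possibly with loops, with $n\le M$ nodes and with degrees between 3 and $M+2$. Start along a fixed edge of $J'$ and walk at random without backtracking. The probability of a walk is the reciprocal of the product of $\deg_J v-1$ over its interior positions. Stop as soon as this product exceeds $n$.

There are more than $n$ stopped walks, so two of them end at the same node. Their union is not a forest. For each walk the interior product is at most $n(M+1)$. Hence $J'$ has a cycle with $\prod(\deg_Jv-1)\le(M+1)^6$, and this cycle has length $l\le6\log(M+1)$.

Pass to the corresponding cycle of $J$. By (4), each of the $l$ nodes and each of the $l$ edges contributes an additional factor of at most $e^{1/\varepsilon}$ to the cost. The cost is thus at most $(M+1)^6e^{2l/\varepsilon}\le(M+1)^{24/\varepsilon}$.

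(ii) Call a cycle *light* if its cost is at most $(M+1)^{48/\varepsilon}$. Let $J$ be a maximal spanning subgraph of $G$ without light cycles. By (i), $\mu(J)<\varepsilon M/2$.

Each edge of $G$ outside $J$ closes a light cycle with $J$. These cycles are linearly independent, and there are at least $\mu(G)-\mu(J)$ of them. So the light cycles span a subspace of codimension less than $\varepsilon M/2$. By (R1), two light cycles are not orthogonal. Their union contains an odd cycle by Lemma 1, and its cost is at most the product of their costs. ∎

The nodes of degree at least 3 in $S$ are its *branch nodes*. They cut $S$ into *threads*, which are paths and cycles whose remaining nodes have degree 2. A member of $Z(S)$ contains all edges of a thread or none. So deleting the edges of a thread lowers $\mu$ by at most 1 in any subgraph of $S$. The cycle in Lemma 4(ii) has at most

$$\lambda=(96/\varepsilon)\log(M+1)\tag{5}$$

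branch nodes, and at most $\lambda$ threads.

**4. Deletion to signable matrices.** We begin with edge-disjoint cycles.

LEMMA 5. $\rho=O(\nu\log(\nu+1))$.

PROOF. Assume $\rho>0$, and fix a spanning forest. Repeated use of (R3) gives $\rho$ fundamental cycles whose union $S$ has $\mu(S)=\rho(S)=\rho$. Put $M=2\rho$ and $\varepsilon=1/4$. As long as the remaining part of $S$ has theta rank at least $\rho/2$, take an odd cycle from Lemma 4(ii) and delete its edges. By (5) and (R1), each step lowers the theta rank by $O(\log(\rho+1))$. There are at most $\nu$ steps, so $\rho=O(\nu\log(\rho+1))$. The lemma follows. ∎

For node-disjoint cycles we shall need to prescribe how the cycles meet a given set $X$ of nodes. For $Y\subseteq X$ let $G_Y=G-(X\setminus Y)$. We say that $Y$ is *$g$-robust for $X$* if $\rho(G_Y-W)>g$ for every set $W$ of at most $g$ nodes outside $X$. If $Y$ is not $g$-robust, a set $W$ that shows this is called a *witness*. The next proof grows a subgraph of bounded degree, in the manner of Simonovits [Si].

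LEMMA 6. *There is a constant $c_1$ with the following property. Let $Y_1,\dots,Y_t$ be pairwise disjoint subsets of $X$, each of size at most 2. The empty set may be repeated; let $p$ be the number of distinct sets. If all of them are $g$-robust for $X$, where $g\ge c_1p^2t\log(2t)$, then $G$ has $t$ node-disjoint odd cycles.*

PROOF. Let $K=\lceil c\,p\,t\log(2t)\rceil$ for a large constant $c$, and let $M=16pK$. Choose $c_1$ so that $g\ge M$. We first construct a union $S$ of cycles such that

- $2\mu(S)\le M$;
- every node outside $X$ has degree at most 6 in $S$;
- $\rho(S\cap G_{Y_i})\ge K$ for all $i$.

Let $e(S)$ be $\mu(S-X)$ plus the number of edges of $S$ that meet $X$. Then $\mu(S)\le e(S)$. We start with $S$ empty. Each step will increase one of the $p$ theta ranks that is still below $K$, and will increase $e(S)$ by at most 8. So there are at most $pK$ steps, and $2\mu(S)\le M$ throughout.

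Suppose that $\rho(S\cap G_Y)<K$, where $Y$ is one of the $Y_i$. Let $W$ be the set of branch nodes of $S$ outside $X$. Then $|W|\le2\mu(S)\le g$. By robustness, the graph

$$G'=(S\cap G_Y)\cup(G_Y-W)$$

has theta rank greater than $K$.

Extend a spanning forest of $S-X$ to a spanning forest $T$ of $G'-X$. The space $Z(G')$ is spanned by cycles of two kinds: the fundamental cycles of $T$ in $G'-X$, and the cycles made of edges of $T$ and edges that meet $Y$. By (R3), adding two of these cycles to $S$ increases $\rho(S\cap G_Y)$.

Adding all of $T$ to $S-X$ does not change $\mu(S-X)$. Apart from edges of $T$, each of the two cycles has either one edge, or at most four edges, all meeting $Y$. So $e(S)$ grows by at most 8. No new edge meets $W$. The other nodes outside $X$ had degree at most 2, and now have degree at most 6. This completes the construction.

Now put $\varepsilon=1/(32p)$, so that $\varepsilon M=K/2$, and let $\lambda$ be given by (5). As $p\le t$, we have $14\lambda t\le K/2$ if $c$ is large enough. For $i=1,\dots,t$ in turn, apply Lemma 4(ii) to what remains of $S\cap G_{Y_i}$. Take the resulting odd cycle $C_i$, and delete its nodes outside $X$.

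Each such deletion affects at most $\lambda$ branch nodes, of degree at most 6, and at most $\lambda$ threads. It lowers $\mu$ by at most $7\lambda$, and hence $\rho$ by at most $14\lambda$, in every subgraph of $S$. So all the theta ranks stay at least $K/2$, and Lemma 4(ii) applies each time. The cycles are disjoint outside $X$, and $C_i$ meets $X$ only in $Y_i$. ∎

THEOREM 1. *Every signed graph can be made signable by deleting $O(k\log(k+1))$ nodes, and also by deleting $O(\nu\log(\nu+1))$ edges.*

PROOF. The second statement follows from Lemmas 3 and 5. For the first, we may assume $k\ge1$ by Lemma 1. Apply Lemma 6 with $X=\emptyset$, $p=1$ and $t=k+1$. The empty set is not $g$-robust for some $g=O(k\log(k+1))$. Delete a witness, and then one end of each of the $O(g)$ edges supplied by Lemma 3. ∎

**5. Subdeterminants.** Theorem 1 by itself would give an exponent of order $k\log k$. To obtain an exponent of order $k$, we remove one odd cycle at a time from a minimal graph.

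THEOREM 2. *There is a constant $c_2$ such that every signed graph satisfies*

$$\Delta^*(G)\le(\rho+2)^{c_2k}.$$

*Consequently every integer matrix satisfies $\Delta(A)\le(\nu+1)^{O(k)}$.*

PROOF. The second statement follows from the first and Lemma 5. We prove the first by induction on the number of nodes and edges. Neither $\rho$ nor $k$ increases on passing to a subgraph. So we may assume that $G$ is nonempty and that every proper subgraph has smaller $\Delta^*$. In particular $\Delta^*(G)=|\det A(G)|$.

It follows that parallel edges have the same sign, so every digon is odd. By (1), all degrees are at least 2. We may assume that $G$ is connected, since $|\det|$ is multiplicative and $k$ is additive over components.

*Case* 1. *Some node $v$ has degree 2 and distinct neighbors $x,y$.* Reversing all signs at $x$ changes neither $|\det|$ nor the parity of any cycle. So assume that the edges at $v$ have opposite signs. Add the line of $x$ to the line of $y$, and expand along $v$. This shows that the graph $G'$ obtained by contracting at $v$ has the same $|\det|$.

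A cycle of $G'$ becomes a cycle of $G$ with the same sum when the two edges at $v$ are reinserted, if they are needed. Disjoint cycles remain disjoint. Thus $k(G')\le k(G)$, while $\rho(G')=\rho(G)$, and induction applies.

In the remaining cases we find an odd cycle $C$ with

$$\Delta^*(G)\le(\rho+2)^{c_2}\,\Delta^*(G-V(C)).\tag{6}$$

This suffices, because $k(G-V(C))\le k(G)-1$.

*Case* 2. *Some node $v$ has degree 2 and its edges are parallel.* Let $C$ be this digon. Expansion along $v$ gives $\Delta^*(G)\le2\Delta^*(G-V(C))$.

*Case* 3. *All degrees are at least 3, and there is a digon $C$.* By Lemma 2(i), both nodes of $C$ have degree at most $2\rho+4$. Now (6) follows from (1).

*Case* 4. *All degrees are at least 3, and there are no parallel edges.* An end of a longest path gives a cycle with a chord, so $\rho>0$. By Lemma 2(ii), $G$ has $m=O(\rho)$ edges. Hence Lemma 4(ii) applies with $S=G$, $M=2m$ and an absolute constant $\varepsilon$. It gives an odd cycle $C$ with

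$$\prod_{v\in C}\deg v\le\prod_{v\in C}(\deg v-1)^2\le(\rho+2)^{O(1)}.$$

Again (6) follows from (1). ∎

We turn to the exact exponent. The idea is to charge each factor $d$ in the determinant to its own robust set of one or two lines.

THEOREM 3. *There is a constant $c_3$ with the following property. If the absolute values in each line of an integer matrix $A$ add up to at most $d$, where $d\ge1$, then*

$$\Delta(A)\le2^{(k+1)^{c_3}}d^{\,k}.$$

PROOF. It suffices to bound $|\det A|$ when $A$ is nonsingular, of order $n\ge1$. By Theorem 2 we may assume $k\ge1$. Let $G=G(A)$ and

$$g=\lceil c_1(k+1)^3\log(2k+2)\rceil,\qquad \Gamma=(g+2)^{c_2k}.$$

"Robust" will mean $g$-robust. By Theorem 2, every subgraph of theta rank at most $g$ has $\Delta^*\le\Gamma$.

We construct sets $X_0\subseteq X_1\subseteq X_2$. By Lemma 6, the empty set is not robust for the empty set. Let $X_0$ be a witness, so that $|X_0|\le g$ and $\rho(G-X_0)\le g$.

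Start with $X=X_0$ and with no node *treated*. While there is an untreated $u\in X_0$ such that $\{u\}$ is not robust for $X$, add a witness to $X$ and declare $u$ treated. Let $X_1$ be the final set; $|X_1|\le g+g^2$. Call the untreated nodes of $X_0$ *heavy*. Their singletons are robust for $X_1$. Moreover:

(∗) A subgraph that contains no heavy node, and at most one node of $X_1$, has theta rank at most $g$.

Indeed, such a subgraph either avoids $X_0$, or contains a treated node $u$ and avoids all the rest of $X_1$, including the witness added for $u$.

Finally, for each pair of nodes of $X_1$ that is not robust for $X_1$, choose a witness. Let $X_2$ be the union of $X_1$ and these witnesses. Then $|X_2|=O(g^5)$.

Put $h=\min\{n,|X_2|+1\}$. Deleting a line lowers the rank of a matrix by at most 1. So $A$ has a nonsingular submatrix $B$ of order $n-h$ that uses no line of $X_2$. For a row $u$ and a column $v$ outside $B$, let $\beta_{uv}$ be the determinant of $B$ bordered by $u$ and $v$. Sylvester's identity gives

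$$|\det(\beta_{uv})|=|\det A|\,|\det B|^{h-1}\ge|\det A|.$$

Hence the rows and columns outside $B$ can be matched into $h$ pairs $(u,v)$ so that

$$|\det A|\le h!\prod|\beta_{uv}|.\tag{7}$$

Consider one of the pairs. The graph $G_{uv}$ of the bordered matrix meets $X_2$ at most in $u$ and $v$. We shall define $j\in\{0,1,2\}$ so that $|\beta_{uv}|\le d^{\,j}\Gamma$, and so that $\{u,v\}$ contains $j$ disjoint nonempty sets that are robust for $X_1$.

(a) *One or both of $u,v$ are heavy.* Let $j$ be the number of heavy ones. Delete them from $G_{uv}$, and apply (1) and (∗).

(b) *Neither is heavy, and $\{u,v\}$ is a robust subset of $X_1$.* Let $j=1$. Delete $u$, and apply (1) and (∗).

(c) *Otherwise* let $j=0$. If at most one of $u,v$ lies in $X_1$, then $\rho(G_{uv})\le g$ by (∗). If both do, then $G_{uv}$ avoids the witness chosen for $\{u,v\}$, and again $\rho(G_{uv})\le g$.

The $h$ pairs are disjoint. By Lemma 6, the numbers $j$ therefore add up to at most $k$. Now (7) gives $|\det A|\le h!\,\Gamma^h d^{\,k}$, and both $h$ and $\log\Gamma$ are bounded by polynomials in $k$. ∎

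The next theorem shows that these bounds cannot be improved, even for $[-1,0,1]$ matrices.

THEOREM 4. (i) *For $1\le k\le n$ there is a $[-1,0,1]$ matrix $A$ of order $n$ with $k(A)\le k$, with at most $d=\lfloor n/k\rfloor$ nonzero entries per line, and with determinant $d^{\,k}$.*

(ii) *For $1\le k\le\nu$ there is a $[-1,0,1]$ matrix $A$ with $k(A)\le k$, $\nu(A)\le\nu$ and $\Delta(A)\ge(\nu+1)^{\Omega(k)}$.*

(iii) *Both bounds in Theorem 1 have the best possible order.*

PROOF. Let $R_d$ be the familiar arrow matrix of order $d$. It has 1's on the diagonal and in the first row, $-1$'s in the rest of the first column, and 0's elsewhere. Its determinant is $d$. Its graph has $\mu=d-1$, and every cycle passes through the first row. The direct sum of $k$ copies of $R_d$ and an identity matrix proves (i).

For (ii), take $k$ copies with $d=\lfloor\nu/k\rfloor+1\ge\max\{2,(\nu+1)/k\}$. This suffices if $\nu+1\ge k^2$. It also suffices if $\nu+1<k^2$ and $k$ is bounded. So it remains to find, for large $k$, a matrix with $\nu(A)\le k$ and $\Delta(A)\ge2^{\Omega(k\log k)}$.

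For every large even $N$ there is a simple cubic graph with $N$ nodes and girth $\Omega(\log N)$ [ES]. Its bipartite double cover $G$ has $3N$ edges, and so has $O(N/\log N)$ edge-disjoint cycles. Choose $N=\Theta(k\log k)$ so that this number is at most $k$.

Give the edges independent random signs. The expectation of $(\det A(G))^2$ is the number of perfect matchings of $G$ [GG], which is at least $(4/3)^N$ [V]. So some choice of signs has $|\det A(G)|\ge(4/3)^{N/2}$. This proves (ii).

Each component of this graph has a cycle with a chord, and thus positive theta rank. By Lemma 2(ii) and (R2), $\rho(G)=\Omega(N)$. Deleting a node or an edge lowers $\rho$ by at most 6. This proves (iii). ∎

COROLLARY 1. *For fixed $k\ge1$, the largest determinant of a $[-1,0,1]$ matrix of order $n$ with at most $k$ node-disjoint odd cycles is $\Theta(n^k)$, where the implied constants depend on $k$.*

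**6. Binary programming.** Let $A$ be a $[-1,0,1]$ matrix, and let $\mathbf w$ and $\mathbf b'\le\mathbf b$ be integral vectors. We consider the program

$$\text{maximize }\ \mathbf{wx}\quad\text{subject to }\ \mathbf b'\le A\mathbf x\le\mathbf b,\quad \mathbf x=0,1.\tag{P1}$$

We use two known results. An integer program with bounds on its rows and variables can be solved in polynomial time

- if its matrix has entries $0,\pm1$ and at most two nonzero entries per column ([EJ]; see [S, Theorem 36.1]);
- if its matrix has at most two nonzero entries per row and subdeterminants bounded by a constant [FJWY, Theorem 1].

To avoid infeasible subproblems, we drop the row constraints. Instead we subtract from the objective, for each row $i$, $\Lambda$ times the distance from $\mathbf a_i\mathbf x$ to $[b_i',b_i]$, where $\Lambda=1+\sum|w_j|$. We also allow some variables to be fixed at 0 or 1. Call this problem (P2). Its optimal solutions solve (P1) whenever (P1) is feasible. The penalty of a row can be expressed by two bounded slack variables that occur in that row only.

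Suppose for the moment that $G=G(A)$ is connected and signable. We decompose it along pairs of edges, following the idea of [Y]. Two nodes are in the same *class* if they are equal or are joined by three edge-disjoint paths. By Lemma 1, all nodes of a class have the same type.

Shrink every class to a node. A cut with at most two edges splits no class, so no two nodes of the shrunken graph are joined by three edge-disjoint paths. Hence each of its edges lies on at most one cycle. Take a spanning tree $T$ of the shrunken graph, and a class $U$ such that each component of $T-U$ holds at most half of the nodes of $G$. The node sets held by these components are the *parts*.

At most two edges leave a part. One is the tree edge to $U$; the other, if it exists, goes to $U$ or to another part. Each part induces a connected subgraph, since at most one of three edge-disjoint paths between two of its nodes can leave it. Thus every component $Q$ of $G-U$ is one part, or two parts joined by an edge, and is attached to $U$ by one or two edges.

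For an attaching edge $e$, let $z_e$ be the value of the variable at its c-node. The *table* $\phi_Q(\mathbf z)$ is the maximum, given these values, of the terms of the objective that belong to the nodes of $Q$. If the values conflict with each other or with a fixed variable of $Q$, we use a sufficiently negative number. When there are two edges, write

$$\phi_Q(z_1,z_2)=\alpha_0+\alpha_1z_1+\alpha_2z_2+\gamma z_1z_2 .$$

The last term can be expressed with a new 0, 1 variable $y$:

$$\gamma z_1z_2=\max\{\gamma y : y-z_1\le0,\ y-z_2\le0\}\quad\text{if }\gamma\ge0,\tag{8}$$

$$\gamma z_1z_2=\gamma z_1+\max\{-\gamma y : y-z_1\le0,\ y+z_2\le1\}\quad\text{if }\gamma\le0.\tag{9}$$

The graph of each of these *gadgets* is a path from $z_1$ to $z_2$. Its signs add up to 0 in (8), and to 2 in (9). The next lemma is the form of Lemma 11 of [Y] that we need.

LEMMA 7. *Let $U$ consist of c-nodes. Let $Q$ contain no odd cycle and be attached to distinct nodes $x_1,x_2$ of $U$. Then all $x_1$–$x_2$ paths through $Q$ have the same sum modulo 4. If this sum is 0, then $\gamma\ge0$; if it is 2, then $\gamma\le0$.*

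PROOF. Let $P,P'$ be two such paths. Since $x_1$ and $x_2$ are in one class, some $x_1$–$x_2$ path $R$ avoids $Q$. The function $q$ is linear and $P+P'\in Z(Q)$. So $q(P+R)+q(P'+R)=q(P+P')=0$, which proves the first claim.

Take the submatrix on $Q\cup\{x_1,x_2\}$, together with the slack columns. Append the row $x_1-x_2$ if the sum is 0, and the row $x_1+x_2$ if the sum is 2. All cycles of the resulting matrix are even, so it is totally unimodular.

In the first case, average two optimal solutions for $\mathbf z=(1,0)$ and $\mathbf z=(0,1)$. The average satisfies $x_1-x_2=0$. By total unimodularity it is a convex combination of integral solutions that satisfy this equation. Half of the weight falls on $\mathbf z=(0,0)$ and half on $\mathbf z=(1,1)$. Hence

$$\phi_Q(1,0)+\phi_Q(0,1)\le\phi_Q(0,0)+\phi_Q(1,1),$$

that is, $\gamma\ge0$. In the second case, average optimal solutions for $(0,0)$ and $(1,1)$, and use the equation $x_1+x_2=1$ in the same way. ∎

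LEMMA 8. *For fixed $k$, problem* (P2) *can be solved in polynomial time for signable $[-1,0,1]$ matrices with at most $k$ node-disjoint odd cycles.*

PROOF. We may assume that $G$ is connected and has an edge. Choose $U$ as above. For each part, try all values of the variables on the edges that leave it. A variable inside the part is fixed, and a variable outside shifts the bounds of a row. This gives at most four instances of (P2) on the submatrix of the part, and we solve them recursively. Their values give the tables $\phi_Q$. If $Q$ has two parts, we maximize over the variable of the joining edge.

It remains to optimize over $U$, with each $Q$ replaced by its table. A table that depends on only one variable is a linear term. The other tables are replaced by gadgets.

*Case* 1. *$U$ consists of r-nodes.* Give each attaching edge its own variable $z_e$. It occurs in one row of $U$ and in at most one gadget row. Each $y$ occurs in two rows, and each slack variable in one. So [EJ] applies.

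*Case* 2. *$U$ consists of c-nodes.* Now the only rows are the gadget rows, and each has two nonzero entries. Let $G^+$ be their graph. It is signable, because its r-nodes have degree 2.

At most $k$ components $Q$ contain an odd cycle. For each of the others, Lemma 7 lets us choose the gadget so that its sum modulo 4 is that of the paths through $Q$. Disjoint odd cycles of $G^+$ that use only such gadgets then give disjoint odd cycles of $G$. At most $k$ disjoint cycles use the remaining gadgets. Hence $k(G^+)\le2k$. By Theorem 2 the subdeterminants are at most $2^{2c_2k}$, and [FJWY] applies.

For a graph with $N$ nodes, the recursion makes at most four calls on each part. The parts are disjoint and have at most $N/2$ nodes each. All numbers have polynomial length, since the recursive instances keep the original weights and penalty. So the running time is polynomial. An optimal solution is recovered by backtracking. ∎

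THEOREM 5. *For fixed $k$ and $\rho$, problem* (P1) *can be solved in polynomial time for $[-1,0,1]$ matrices with $k(A)\le k$ and $\rho(A)\le\rho$. In particular it can be solved in polynomial time when $\nu(A)$ is bounded. It is NP-hard for matrices with $k(A)\le1$, and also for matrices with $\rho(A)=0$.*

PROOF. By Lemma 3, deleting some $O(\rho)$ columns leaves a signable matrix. Find them by exhaustive search, try all values of their variables, and apply Lemma 8. If $\nu$ is bounded, then so are $k\le\nu$ and, by Lemma 5, $\rho$.

For hardness we use the standard formulation of the densest subgraph problem. Given a simple graph and a number $h$, maximize $\sum_e y_e$ subject to $\sum_v x_v\le h$ and to $y_e-x_v\le0$ for each end $v$ of each edge $e$. The optimum is $\binom h2$ iff the graph has a clique of size $h$. Every row except the first has one 1 and one $-1$. So every odd cycle passes through the first row, and $k\le1$.

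Finally, the edge formulation of the maximum independent set problem has two nonzero entries per row, so that $\rho=0$. ∎

**7. Conclusions.** The three paths excluded in [Y] give a way to handle matrices whose odd cycles cannot be destroyed by a few deletions. They led here to the order of the largest subdeterminant, to a deletion theorem, and to an algorithm for 0, 1 programs.

Two questions remain open. The first concerns the factor that depends on $k$ in Theorem 3, which we have not tried to optimize. Is there an absolute constant $c$ such that $|\det A|\le(cn)^k$ for all $[-1,0,1]$ matrices of order $n$?

The second concerns general integer variables. By Theorem 2, matrices with bounded $\nu$ have bounded subdeterminants. So the conjecture that integer programs with bounded subdeterminants are solvable in polynomial time (see [F]) predicts that Theorem 5 extends to such variables. Our proof does not give this, because the tables are then functions of two integer variables and need not be represented by a path.
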